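# On Densest $k$-Subgraphs of Sublinear Size: Huber Loading and Sharp Worst-Case Density Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Sidiropoulos and Konar showed that diagonal loading gives an exact continuous formulation of the Densest $k$-Subgraph (D$k$S) problem. Their analysis guarantees local optimality, but gives no bound on the density of the subgraph found. We ask how much density can be guaranteed at a prescribed size $k$. Consider an $n$-vertex graph of density $p$ that is far from every Turán graph. We prove that for every $k$ between $n^{3/4}\log n$ and $n/2$, it has a $k$-vertex subgraph of average degree $pk+\Omega(n^{1/4})$. For fixed $p<1/2$, the gain rises to $\Omega(n^{1/3})$ once $k\ge n^{5/6}\log n$. Both bounds are optimal up to a constant factor, and a randomized polynomial-time algorithm attains them. To our knowledge, optimal bounds were previously known only for subgraphs of linear size. The proof replaces quadratic loading by a Huber penalty and uses a dimension-free rigidity theorem for positive semidefinite matrices.

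## 1. Introduction

D$k$S asks for $k$ vertices that span as many edges as possible. Its appeal in graph mining is that the user controls the size of the answer, which is usually a small fraction of the graph. Good approximation ratios are out of reach: Bhaskara et al. (2010) achieve $O(n^{1/4+\epsilon})$, and almost-polynomial ratios are hard under the Exponential Time Hypothesis (Manurangsi, 2017).

Lu et al. (2024) study a continuous relaxation in which the adjacency matrix $A$ is replaced by $A+\lambda I$. They show that it is tight for $\lambda\ge1$, classify its stationary points, and give a Frank–Wolfe method that ends at an integral local maximizer. Local optimality alone does not imply density. For example, any $k$ isolated vertices form a local maximizer.

A natural benchmark is the uniform point from which their experiments start. In a graph of density $p$, it corresponds to average degree $pk$. We call the gain over $pk$ the *excess*, and ask how much excess can always be found.

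When the size of the subgraph is free, this is the positive discrepancy problem. Turán graphs have excess $O(1)$, so some hypothesis is needed. Räty et al. (2023) conjectured positive discrepancy $\Omega(n^{5/4})$ for graphs far from Turán graphs, and $\Omega(n^{4/3})$ for regular graphs of fixed density below $1/2$. Major progress was made by Zhang (2025) and Jin et al. (2025).

The nearest results to ours are the tight discrepancy bounds of Janzer et al. (2026) and Xu and Zhou (2026). The latter prove the $n^{5/4}$ conjecture. Bounds of this type leave two questions about D$k$S open:

• **Small Subgraphs:** Does the optimal excess persist when $k$ is polynomially smaller than $n$? Applying a discrepancy bound inside a random set of $2k$ vertices gives at best $k^{1/4}$ in place of $n^{1/4}$.

• **Certificates:** What can replace the eigenvalue bound? The absence of dense $k$-subgraphs controls eigenvalues only with a loss of a factor $n/k$.

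**Contributions:** We answer both questions for a polynomial range of sizes.

• **Sharp Guarantees:** The optimal excess $n^{1/4}$ persists down to $k=n^{3/4}\log n$ (Theorem 2.2). At fixed density below $1/2$, the optimal excess $n^{1/3}$ persists down to $k=n^{5/6}\log n$ (Theorem 2.3). For smaller $k$, we improve the sampling bounds $k^{1/4}$ and $k^{1/3}$ to $(k/\log n)^{1/3}$ and $(k/\log n)^{2/5}$.

• **Huber Loading:** If there is no dense $k$-subgraph, then a shift of $-A$ is entrywise close to a positive semidefinite matrix (Theorem 3.1). Closeness in the fourth power forces Turán structure, with no assumption on rank (Theorem 4.3).

• **Algorithm:** The subgraphs can be found in randomized polynomial time (Theorem 5.1).

## 2. Problem Formulation and Main Results

Let $G$ be a simple graph on $[n]$ with $m$ edges and adjacency matrix $A$, and put $p=2m/n^2$. We write $J$ for the all-ones matrix and $\circ$ for the entrywise product. Define
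$$\operatorname{exc}_k(G)=\max_{|S|=k}\frac{2e(S)}{k}-pk .$$
A Turán graph is a complete multipartite graph whose part sizes differ by at most one. This includes the complete and empty graphs. We call $G$ *$\epsilon$-far from Turán* if at least $\epsilon n^2$ edge changes are needed to turn it into one.

Let $\mathcal C_k^n=\{x\in[0,1]^n:\sum_ix_i=k\}$. Tightness at $\lambda=1$ lets us work with fractional points throughout.

**Theorem 2.1** (Theorem 2.3 of Lu et al. (2024) and its proof). *Every $x\in\mathcal C_k^n$ can be rounded in polynomial time to a $k$-set $S$ with $2e(S)+k\ge x^{\mathsf T}(A+I)x$.*

Given a target $\mu\ge1$, we call $x\in\mathcal C_k^n$ a *witness* if
$$x^{\mathsf T}Ax>pk^2+2\mu k .$$
By Theorem 2.1, a witness rounds to a $k$-set with excess at least $\mu$.

**Theorem 2.2.** *For every $\epsilon>0$ there is $C$ with the following property. If $G$ is $\epsilon$-far from Turán, $\mu\ge1$,*
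$$n\ge C\mu^4\qquad\text{and}\qquad C\mu^3\log n\le k\le n/2,$$
*then $\operatorname{exc}_k(G)\ge\mu$.*

**Theorem 2.3.** *For every $\epsilon>0$ there is $C$ with the following property. If $0<p\le\frac12-\epsilon$, $\mu\ge1$,*
$$pn\ge C\mu^3\qquad\text{and}\qquad C\max\Big\{\frac{\mu^2}{p},\frac{\mu^{5/2}}{\sqrt p}\Big\}\log n\le k\le n/2,$$
*then $\operatorname{exc}_k(G)\ge\mu$.*

Both theorems are proved in Section 5. In Theorem 2.3, the density may tend to zero with $n$.

**Corollary 2.4** (Sharpness). *Fix a sufficiently small $\epsilon>0$. The following lower bounds hold for all large $n$, and each is attained for infinitely many $n$.*

1. *Over graphs $\epsilon$-far from Turán, the minimum of $\operatorname{exc}_k$ is $\Theta(n^{1/4})$ for all $n^{3/4}\log n\le k\le n/2$.*
2. *Over graphs with $\epsilon\le p\le\frac12-\epsilon$, the minimum of $\operatorname{exc}_k$ is $\Theta(n^{1/3})$ for all $n^{5/6}\log n\le k\le n/2$.*

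*Proof.* For the lower bounds, take $\mu$ to be a small multiple of $n^{1/4}$ or $n^{1/3}$. A regular graph with second eigenvalue $\lambda_2\ge0$ has $\operatorname{exc}_k\le\lambda_2$ for every $k$. As recorded by Räty et al. (2023), the construction of de Caen (2000) gives regular graphs that are $\Omega(1)$-far from Turán with $\lambda_2=O(n^{1/4})$. The strongly regular graphs of Davis et al. (2024) include a family with $p\to1/3$ and $\lambda_2=O(n^{1/3})$. ∎

**Remark 2.5.** Some lower bound on $k$ is necessary, since a random graph has $\operatorname{exc}_k=O(\sqrt{k\log n})$. Thus the exponents $3/4$ and $5/6$ cannot be lowered below $1/2$ and $2/3$. We do not determine the optimal excess outside the ranges of Corollary 2.4.

## 3. Analyzing the Relaxation through Huber Loading

This section describes graphs that have no witness. Let $r=A\mathbf 1/n-p\mathbf 1$ be the vector of normalized degree deviations. For a parameter $\alpha>p$, put
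$$M=\alpha J-A .$$

**Theorem 3.1.** *Let $s\in\{3,4\}$ and $\epsilon,\delta\in(0,1)$. There is $C$ with the following property. Suppose that $0<\alpha\le1$, $p\le(1-\epsilon)\alpha$, $\mu\ge1$,*
$$\alpha n\ge C\mu^s,\qquad C\,\frac{\mu^2}{\alpha}\max\{1,\alpha\mu\}^{(s-2)/2}\log n\le k\le\frac n2 ,$$
*and that there is no witness. Then $\|r\|_1\le\delta\alpha n$. Moreover, there are a set $F$ of at least $(1-\delta)n$ vertices and a matrix $X\succeq0$ indexed by $F$ such that*
$$\sum_{i,j\in F}|X_{ij}-M_{ij}|^s\le\delta\alpha n^2 .$$

We assume the numerical hypotheses of Theorem 3.1 for the rest of this section. Set
$$t_0=\min\{\mu/\alpha,\mu^2\},\qquad L=\frac{\mu}{\sqrt{t_0}}=\max\{1,\sqrt{\alpha\mu}\},\qquad \kappa=\frac{DL^{s-2}\mu^2}{\alpha n}.$$
Here $D=D(\epsilon,\delta)$ is a large constant, and $C$ is chosen large in terms of $D$. Since $L\le\mu$, the hypotheses then give
$$\kappa\sqrt{t_0}\le\frac12,\qquad \kappa\le\frac{k}{100\,n\log n},\qquad\frac\mu\alpha\le\frac{k}{200\log n}.\tag{1}$$
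All other constants depend only on $\epsilon$ and $\delta$, and not on $D$.

### 3.1. Superposition of Ascent Directions

Irregular degrees already give a witness.

**Lemma 3.2.** *If there is no witness, then $\|r\|_1\le6n\sqrt{\alpha\mu/k}$.*

*Proof.* See Appendix A. ∎

Let $F_0=\{i:|r_i|\le(12/\delta)\sqrt{\alpha\mu/k}\}$. When the bound of Lemma 3.2 holds, $F_0$ omits at most $\delta n/2$ vertices.

At the uniform point, a coordinate can decrease by only $k/n$. A large negative entry in a direction must therefore be paid for by first placing mass on its vertex. Small entries are cheaper, because they cancel when many directions are added with random signs. A Huber-type penalty records both costs:
$$h(u)=\min\{|u|,u^2/\kappa\},\qquad h(y)=\sum_jh(y_j).$$
We call $y$ *admissible* if it is supported on $F_0$, $\|y\|_\infty\le2$ and $h(y)\le8\mu/\alpha$.

**Lemma 3.3** (Superposition). *There is $C_1=C_1(\epsilon,\delta)\ge1$ with the following property. Suppose that finitely many admissible vectors $y_c$ satisfy*
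$$\sum_ch(y_{c,j})\le3\quad\text{for every }j,\qquad -\sum_cy_c^{\mathsf T}My_c\ge C_1\mu n .$$
*Then an explicit random point built from the $y_c$ is a witness with probability $\Omega(n^{-4})$.*

*Proof.* See Appendix B. ∎

Put $\nu=2C_1\mu/\delta$. We call an admissible $y$ a *violator* if $y^{\mathsf T}My+\nu h(y)<0$.

**Lemma 3.4** (Huber Loading). *If there is no witness, then some $F\subseteq F_0$ with $|F|\ge(1-\delta)n$ supports no violator.*

*Proof.* Start with $F=F_0$ and give every vertex load zero. While $F$ supports a violator $y$, record it, add $h(y_j)$ to the load of each $j$, and delete from $F$ all vertices of load at least one. Loads never exceed three.

If $h(y)<\kappa/4$, then $\|y\|_\infty<\kappa/2$, so $h(2y)=4h(y)$ and $2y$ is also a violator. We may therefore take $h(y)\ge\kappa/4$ at every step, and the process ends. By Lemma 3.3, the total load is at most $C_1\mu n/\nu=\delta n/2$. Hence at most $\delta n/2$ vertices are deleted. ∎

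### 3.2. A Positive Semidefinite Approximation

Restrict $M$ to this set $F$. Testing small vectors gives $M\succeq-(\nu/\kappa)I$. This is the eigenvalue bound mentioned in the introduction, and it is too weak by itself. We use it to define
$$\tau=4\nu/\kappa,\qquad X=M(M+\tau I)^{-1}M\succeq0 .\tag{2}$$
The linear part of the penalty controls $X$ on small sets.

**Lemma 3.5.** *Every $T\subseteq F$ with $|T|\le t_0$ satisfies $\mathbf 1_T^{\mathsf T}X\mathbf 1_T\le4\nu|T|$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 3.1.* The bound on $r$ follows from Lemma 3.2. Let $E=X-M$. An eigenvalue $\lambda$ of $M$ satisfies $\lambda+\tau\ge3\tau/4$. It gives the eigenvalue $\lambda^2/(\lambda+\tau)$ of $X$ and the eigenvalue $-\tau\lambda/(\lambda+\tau)$ of $E$. Since $X_{ii}\le4\nu$,
$$\|E\|_F^2\le\tfrac43\tau\operatorname{tr}X=O(\mu^2n/\kappa).$$

Fix a row $i$. For $|T|=t\le t_0$, Cauchy–Schwarz and Lemma 3.5 give $|(X\mathbf 1_T)_i|\le4\nu\sqrt t$. So among the entries of either sign in this row, the $t$-th largest magnitude is at most $4\nu/\sqrt t$.

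Call an entry *heavy* if its magnitude exceeds $4\nu/\sqrt{\lfloor t_0\rfloor}$. This threshold is at least one and is $O(L)$. The row has fewer than $\lfloor t_0\rfloor$ heavy entries of each sign. Since $|M_{ij}|\le1$, they contribute $O(\nu^s\sum_tt^{-s/2})=O(\mu^s)$ to $\sum_j|E_{ij}|^s$. All other entries have $|E_{ij}|=O(L)$. Therefore
$$\sum_{i,j}|E_{ij}|^s=O\big(L^{s-2}\mu^2n/\kappa+\mu^sn\big)=O\Big(\frac1D+\frac1C\Big)\alpha n^2 .$$
Choose $D$, and then $C$, large enough. ∎

## 4. Rigidity in the Fourth Power

We now show that a nearly regular $0/1$ matrix that is close to a positive semidefinite matrix in the fourth power is nearly an equivalence relation.

**Roadmap of Section 4:** We attach to each tensor a measure that compares the singular values of two of its factors. This measure is stable under perturbation (Lemma 4.1). For a symmetric tensor of order four, it is either concentrated near zero or biased to one side (Lemma 4.2). The identity $M\circ M=M$ rules out the bias, which forces $M$ to have nearly bounded rank (Theorem 4.3).

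Let $\psi\in\mathcal H_1\otimes\mathcal H_2\otimes\mathcal H_3$, where the spaces are Euclidean. Let $Y_j$ be $\psi$ written as a matrix with rows indexed by $\mathcal H_j$, and put $R_j=(Y_jY_j^{\mathsf T})^{1/2}$. Let $P_x$ and $Q_y$ be the spectral projections of $R_1$ and $R_2$. The *scale measure* $\omega_\psi$ places mass $\|(P_x\otimes Q_y\otimes I)\psi\|^2$ at $\log(x/y)$, for each pair of positive eigenvalues $x,y$. Its total mass is $\|\psi\|^2$, and it is unchanged when an isometry is applied to a factor.

**Lemma 4.1** (Stability). *Suppose that $\|\psi\|,\|\psi'\|=O(n)$ and $\|\psi-\psi'\|=o(n)$. For every fixed bounded Lipschitz function $\chi$,*
$$\int\chi\,d\omega_\psi-\int\chi\,d\omega_{\psi'}=o(n^2).$$

*Proof.* See Appendix D. ∎

**Lemma 4.2** (Bias). *Let $\psi\in\mathcal H^{\otimes4}$ be symmetric, viewed in $(\mathcal H\otimes\mathcal H)\otimes\mathcal H\otimes\mathcal H$, and suppose that $R_2$ is invertible. Then*
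$$\int\tanh^2d\omega_\psi\le-9\int\tanh\,d\omega_\psi .$$

*Proof.* See Appendix E. ∎

**Theorem 4.3** (Rigidity). *Fix $q\in(0,1]$ and let $n\to\infty$. Let $M$ be a symmetric $n\times n$ matrix with entries in $\{0,1\}$, unit diagonal, and $\|M\mathbf 1-qn\mathbf 1\|_1=o(n^2)$. Suppose that some $X\succeq0$ satisfies*
$$\sum_{i,j}(X_{ij}-M_{ij})^4=o(n^2).$$
*Then $M$ differs in $o(n^2)$ entries from the matrix of an equivalence relation.*

*Proof.* See Appendix F. ∎

## 5. Density Guarantees and Algorithm

### 5.1. Proofs of the Main Results

*Proof of Theorem 2.2.* Suppose that there are counterexamples with $C\to\infty$. They have no witness. They also have $p\le1-\epsilon$, since they are far from the complete graph. Pass to a subsequence along which $1-p\to q\ge\epsilon$.

Apply Theorem 3.1 with $\alpha=1$, $s=4$ and $\delta\to0$ slowly. Then $M$ is the adjacency matrix of the complement of $G$, with unit diagonal. We have $|F|=(1-o(1))n$ and $\|r\|_1=o(n)$, so the restriction of $M$ to $F$ satisfies the hypotheses of Theorem 4.3.

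Thus $o(n^2)$ edge changes make $G$ complete multipartite. By near-regularity, all but $o(n)$ vertices lie in parts of size $(q+o(1))n$. It follows that $1/q$ is an integer and that $G$ is within $o(n^2)$ changes of the Turán graph with $1/q$ parts. This is a contradiction. ∎

*Proof of Theorem 2.3.* Suppose that there is no witness. Put $\alpha=p/(1-\epsilon/4)\le(1-\epsilon)/2$, and apply Theorem 3.1 with $s=3$ and parameters $\epsilon/4$ and $\delta$. The degrees outside $F$ sum to at most $2\delta\alpha n^2$, so $2e(F)\ge(p-4\delta\alpha)n^2$. Hence
$$\begin{aligned}\frac1{n^2}\sum_{i,j\in F}M_{ij}^3&\le\alpha^3-(p-4\delta\alpha)(1-3\alpha+3\alpha^2)\\&\le-\alpha(1-\alpha)(1-2\alpha)+(\alpha-p)+4\delta\alpha\\&\le(4\delta-\epsilon/4)\alpha .\end{aligned}$$
Since $\sum|M_{ij}|^3\le2\alpha n^2$, Hölder's inequality gives
$$\Big|\sum X_{ij}^3-\sum M_{ij}^3\Big|\le10\delta^{1/3}\alpha n^2 .$$
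For small $\delta$ we obtain $\sum X_{ij}^3<0$. This contradicts $X\circ X\circ X\succeq0$, which holds by the Schur product theorem. ∎

### 5.2. Algorithm Description

We take $\mu$, $\alpha$ and $\nu$ rational, and adjust $D$ by a factor of at most two so that $\kappa$ is rational.

**Algorithm 1** (Huber-Loaded Ascent)

1. If the point in Appendix A is a witness, round it and stop.
2. Set $F=F_0$ and all loads to zero.
3. While the total load is at most $\delta n/2$, obtain a violator from the first of the following tests that fails on $F$.
   - (a) $M+(\nu/\kappa)I\succeq0$.
   - (b) The inequality of Lemma 3.5 holds for singletons.
   - (c) It holds for the positions of the $t$ largest, and of the $t$ smallest, entries of each row of $X$, for every $t\le t_0$.

   Record the violator, and update the loads and $F$ as in Lemma 3.4.
4. Draw $n^5$ independent points from Lemma 3.3. Round the feasible one with the largest value of $x^{\mathsf T}Ax$, using Theorem 2.1.

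**Theorem 5.1.** *Fix $\epsilon>0$. Under the hypotheses of Theorem 2.2 or Theorem 2.3, Algorithm 1 runs in polynomial time. With probability $1-e^{-\Omega(n)}$, it returns a $k$-set with excess at least $\mu$.*

*Proof.* If Step 1 does not stop, the bound of Lemma 3.2 holds. The proof of Theorem 3.1 uses only this bound, the size of $F$, and tests (a)–(c). Section 5.1 shows that its conclusion is impossible, so some test fails in every iteration.

For test (a), symmetric Gaussian elimination and rescaling give a rational violator. For tests (b) and (c), Appendix C gives one explicitly. Each iteration adds load at least $\kappa/4\ge1/(4n)$, so there are $O(n^2)$ iterations. At the end, the recorded vectors satisfy the hypotheses of Lemma 3.3. ∎

## 6. Related Work

**Discrepancy.** Erdős and Spencer (1974) bounded the two-sided discrepancy of sets of at most $k$ vertices. Their set may be sparse or dense, whereas D$k$S needs a dense one. For the one-sided problem with unrestricted size, the use of entrywise products of positive semidefinite matrices comes from Räty et al. (2023), Zhang (2025) and Jin et al. (2025). In particular, the cubic inequality at the end of our proof of Theorem 2.3 follows Räty et al. Janzer et al. (2026) pass from eigenvalue bounds to discrepancy and cut bounds, and Yip (2026) proves the $n^{5/4}$ bound for MaxCut. Theorem 3.1 plays a similar bridging role at sublinear sizes.

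**Tensor Inequalities.** The norm bound in Appendix E is a form of the operator weak monotonicity inequality of Lin et al. (2023). The random spectral cutoffs in Appendix D adapt an argument of Connes (1976). We prove both in the form needed here.

**Rounding.** Theorem 2.1 extends a lemma of Barman (2018). Its pairwise exchanges are a form of pipage rounding (Ageev and Sviridenko, 2004).

## 7. Conclusion

We determined the worst-case excess of the densest $k$-subgraph, up to constants, for polynomial ranges of sublinear sizes, and gave an algorithm that attains it. The guarantee is relative to the average density and is not an approximation ratio. The main remaining question is whether the excess $n^{1/4}$ persists down to $k=n^{1/2+o(1)}$. Our loss comes from the entries of $X$ below $\sqrt\mu$, which we control only in mean square.

## A. Proof of Lemma 3.2

For $z\in\mathbb R^n$ with coordinate sum $\zeta$, put
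$$x(z)=z+\frac{k-\zeta}{n}\mathbf 1 .$$
The coordinates of $x(z)$ sum to $k$. Expanding with $A\mathbf 1=n(p\mathbf 1+r)$ gives
$$x(z)^{\mathsf T}Ax(z)-pk^2=2(k-\zeta)r^{\mathsf T}z+z^{\mathsf T}Az-p\zeta^2 .\tag{3}$$

Let $U=\{i:r_i>0\}$ and $\rho=\|r\|_1/n$. Put $\theta_0=\sqrt{\mu/(\alpha k)}$, and choose a rational $\theta\in[\theta_0,2\theta_0]$. By (1), $\theta\le1/2$.

Take $z=\theta(k/n)\mathbf 1_U$. Then $x(z)\in[0,2k/n]^n$ is feasible and $0\le\zeta\le\theta k$. Since $\sum_ir_i=0$, we have $r^{\mathsf T}z=\theta k\rho/2$. The right side of (3) is therefore at least $k^2(\theta\rho/2-\alpha\theta^2)$. If $x(z)$ is not a witness, then
$$\rho\le\frac{4\mu}{k\theta}+2\alpha\theta=\alpha\theta_0\Big(\frac{4\theta_0}{\theta}+\frac{2\theta}{\theta_0}\Big)\le6\alpha\theta_0 .\qquad∎$$

## B. Proof of Lemma 3.3

**Construction.** Split $y_c=y_c'+y_c''$, where $y_c'$ keeps the entries of magnitude at most $\kappa$. Let $b_c=|y_c''|$ entrywise. Then
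$$\sum_c(y'_{c,j})^2\le3\kappa,\qquad\sum_cb_{c,j}\le3,\qquad\|b_c\|_1\le8\mu/\alpha .$$
Put $\sigma=k/n$. Let the $\xi_c$ be independent, equal to each of $\pm1$ with probability $\sigma/2$, and zero otherwise. Define
$$w=\sum_c\xi_cy'_c,\qquad v=\sum_c\big(\xi_cy_c''+|\xi_c|b_c\big),\qquad z=\frac{w+v-\mathbb Ev}{25}.$$
The random point is $x(z)$, as defined in Appendix A. We always have $0\le v_j\le6$, and $\mathbb Ev_j\le3\sigma$.

**Feasibility.** The variable $w_j$ has variance at most $3\sigma\kappa$ and summands bounded by $\kappa$. Bernstein's inequality gives
$$\Pr(|w_j|>\sigma)\le2e^{-\sigma/(7\kappa)}.$$
The sum $\sum_jv_j$ has mean at most $3k$ and consists of independent terms in $[0,16\mu/\alpha]$. Chernoff's inequality gives
$$\Pr\Big(\sum_jv_j>6k\Big)\le e^{-\alpha k/(16\mu)}.$$
By (1), the event $\mathcal G$ that none of these deviations occurs has probability at least $1-n^{-10}$.

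On $\mathcal G$ we have $\|z\|_1\le2k/5$ and $-4\sigma/25\le z_j\le(6+\sigma)/25$. Since $\sigma\le1/2$, the point $x(z)$ is feasible.

**Value.** Put $\Phi=2kr^{\mathsf T}z-z^{\mathsf T}Mz$. By (3),
$$x(z)^{\mathsf T}Ax(z)-pk^2=\Phi+(\alpha-p)\zeta^2-2\zeta r^{\mathsf T}z\ge\Phi-\frac{(r^{\mathsf T}z)^2}{\epsilon\alpha}.$$
The vector $z$ is supported on $F_0$. On $\mathcal G$, the last fraction is therefore at most $C_0\mu k$, where $C_0=144/(\epsilon\delta^2)$.

We have $25z=\sum_c\big(\xi_cy_c+(|\xi_c|-\sigma)b_c\big)$. The random coefficients in this sum have mean zero and are pairwise uncorrelated. Hence
$$\mathbb E\Phi=\frac{\sigma}{625}\sum_c\Big(-y_c^{\mathsf T}My_c-(1-\sigma)b_c^{\mathsf T}Mb_c\Big).$$
Since $b_c\ge0$, we have $b_c^{\mathsf T}Mb_c\le\alpha\|b_c\|_1^2\le8\mu\|b_c\|_1$. These bounds sum to at most $24\mu n$. Taking $C_1=24+625(C_0+3)$ gives $\mathbb E\Phi\ge(C_0+3)\mu k$.

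Finally, $\mathbb Ew_j^4\le3(3\sigma\kappa)^2+3\sigma\kappa^3=O(1)$ and $|\Phi|\le2k\|z\|_1+\|z\|_1^2$. Thus $\mathbb E\Phi^2=O(n^4)$. By Cauchy–Schwarz,
$$\Pr\big(\Phi>(C_0+2)\mu k\big)\ge\frac{(\mu k)^2}{\mathbb E\Phi^2}=\Omega(n^{-4}).$$
When this event and $\mathcal G$ both occur, $x(z)$ is a witness. ∎

## C. Proof of Lemma 3.5

Suppose that the inequality fails for a set $T$ of size $t\le t_0$. Define
$$\theta=\frac{4\nu t}{\mathbf 1_T^{\mathsf T}X\mathbf 1_T}<1,\qquad a=\theta\mathbf 1_T,\qquad\beta=(M+\tau I)^{-1}Ma,\qquad y=a-\beta .$$
Then $\beta^{\mathsf T}(M+\tau I)\beta=a^{\mathsf T}Xa=4\nu\theta t$. Since $M+\tau I\succeq\frac34\tau I$, we obtain $\|\beta\|^2\le\frac43\kappa\theta t$.

For scalars, $h(u-v)\le2|u|+4v^2/\kappa$, as one sees by comparing $|u|$ with $|v|$. Hence
$$h(y)\le2\theta t+4\|\beta\|^2/\kappa\le8t\le8\mu/\alpha .$$
Direct expansion gives
$$y^{\mathsf T}My=a^{\mathsf T}Ma-a^{\mathsf T}Xa-\tau\|\beta\|^2 .$$
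Also $a^{\mathsf T}Ma\le\alpha\theta^2t^2\le\mu\theta t$. Using $\tau=4\nu/\kappa$, we conclude that
$$y^{\mathsf T}My+\nu h(y)\le(\mu-4\nu+2\nu)\theta t<0 .$$

It remains to show that $\|\beta\|_\infty\le1$. Then $y$ is a violator supported on $F$, which is a contradiction.

If $t=1$, this follows from $\|\beta\|^2\le4\kappa/3\le1$. The lemma therefore holds for singletons, that is, $X_{jj}\le4\nu$ for every $j$.

For general $t$, use the identity $\tau\beta=Ma-Xa$. We have $|(Ma)_j|\le t$ and $|(Xa)_j|\le(X_{jj}\,a^{\mathsf T}Xa)^{1/2}\le4\nu\sqrt t$. Since $\sqrt t\le\mu\le\nu$, condition (1) gives
$$|\beta_j|\le\frac{t+4\nu\sqrt t}{\tau}\le2\kappa\sqrt{t_0}\le1 .\qquad∎$$

## D. Proof of Lemma 4.1

Fix $w\in(0,1]$. Partition $(0,\infty)$ into the intervals $[e^{w(j+u)},e^{w(j+1+u)})$ for $j\in\mathbb Z$, where $u$ is uniform on $[0,1]$. For such an interval $B$, put $f_B(x)=x\mathbf 1_B(|x|)$.

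The numbers $|x|$ and $|x'|$ are separated with probability at most $2|x-x'|/(w\max\{|x|,|x'|\})$. Therefore
$$\mathbb E\sum_B\big(f_B(x)-f_B(x')\big)^2\le(x-x')^2+\frac4w|x-x'|\max\{|x|,|x'|\}.\tag{4}$$

For symmetric matrices $Z,Z'$ with orthonormal eigenpairs $(x_a,e_a)$ and $(x'_b,e'_b)$, every function $f$ satisfies
$$\|f(Z)-f(Z')\|_F^2=\sum_{a,b}\langle e_a,e'_b\rangle^2\big(f(x_a)-f(x'_b)\big)^2 .$$
Apply this to $Z=\begin{pmatrix}0&Y_j\\Y_j^{\mathsf T}&0\end{pmatrix}$ and to its analogue for $\psi'$. The upper right block of $f_B(Z)$ is $\mathbf 1_B(R_j)Y_j$.

Write $P_B=\mathbf 1_B(R_1)$ and $Q_B=\mathbf 1_B(R_2)$, each acting on its own factor, and use primes for $\psi'$. By (4) and Cauchy–Schwarz, some choice of $u$ gives
$$\sum_B\|P_B\psi-P_B'\psi'\|^2+\sum_B\|Q_B\psi-Q_B'\psi'\|^2=o(n^2).$$

Operators on different factors commute. So for intervals $B$ and $N$,
$$P_BQ_N\psi-P_B'Q_N'\psi'=Q_N(P_B\psi-P_B'\psi')+P_B'Q_N(\psi'-\psi)+P_B'(Q_N\psi-Q_N'\psi').$$
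For each of the three terms, the squared norms sum over $B,N$ to $o(n^2)$. Another application of Cauchy–Schwarz gives
$$\sum_{B,N}\Big|\|P_BQ_N\psi\|^2-\|P_B'Q_N'\psi'\|^2\Big|=o(n^2).$$
On $B\times N$, the function $\chi(\log(x/y))$ varies by $O(w)$. The two integrals therefore differ by $O(wn^2)+o(n^2)$. Let $w\to0$. ∎

## E. Proof of Lemma 4.2

Write $W=R_1$, acting on $\mathcal H\otimes\mathcal H$, and $R=R_2$. Since $\psi$ is symmetric, $W$ commutes with the exchange of its two factors, and either partial trace of $W^2$ equals $R^2$.

In this proof, subscripts in parentheses name the factors on which an operator acts. For $\{i,j,l\}=\{1,2,3\}$, define the positive semidefinite operator
$$S_l=W_{(ij)}R_{(l)}^{-1}.$$

**Step 1: $\|S_iS_j\|\le1$ for $i\ne j$.** Expand
$$\Gamma=W(R^{-1}\otimes I)=\sum_{b,c}\Gamma^{bc}\otimes e_be_c^{\mathsf T}.$$
The partial trace identity says that $\sum_{b,c}(\Gamma^{bc})^{\mathsf T}\Gamma^{bc}=I$. Moreover, $S_3S_1=\Gamma_{(12)}\Gamma_{(32)}^{\mathsf T}$.

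Let $x_b$ and $y_b$ be the components of tensors $x$ and $y$ along $e_b$ in the second factor. Then
$$\langle x,S_3S_1y\rangle=\sum_{b,b',c}\big\langle\Gamma^{b'c}_{(3)}x_b,\ \Gamma^{bc}_{(1)}y_{b'}\big\rangle .$$
The squared norms of the left arguments sum to $\|x\|^2$, and those of the right arguments sum to $\|y\|^2$. Cauchy–Schwarz gives $\|S_3S_1\|\le1$. The other pairs follow by symmetry.

**Step 2: an operator inequality.** Put
$$O_i=\tanh(\log S_i)=I-2(I+S_i^2)^{-1},$$
where the last expression also defines $O_i$ on the kernel of $S_i$. If $S_i$ is invertible, Step 1 gives $S_j^2\preceq S_i^{-2}$. Hence
$$(I+S_j^2)^{-1}\succeq I-(I+S_i^2)^{-1},$$
which says that $O_i+O_j\preceq0$. If $S_i$ is singular, apply this to $(S_i+tI)/(1+t\|S_j\|)$ and let $t\downarrow0$.

**Step 3: symmetry.** The number $b=-\langle\psi,O_i\psi\rangle=-\int\tanh\,d\omega_\psi$ does not depend on $i$. The operators $N_{ij}=-(O_i+O_j)$ satisfy $0\preceq N_{ij}\preceq2I$, so
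$$\|N_{ij}\psi\|^2\le2\langle\psi,N_{ij}\psi\rangle=4b .$$
Since $2O_3=N_{12}-N_{13}-N_{23}$, we obtain $\|O_3\psi\|\le3\sqrt b$. Finally, $\|O_3\psi\|^2=\int\tanh^2d\omega_\psi$. ∎

## F. Proof of Theorem 4.3

After adding a small multiple of $I$, we may assume that $X$ is positive definite. Put $E=X-M$ and $K=X\circ X$. By Cauchy–Schwarz, $\|E\|_F=o(n)$. Since $K-X=E\circ E+(2M-J)\circ E$, the hypothesis also gives
$$\|K-X\|_F=o(n).\tag{5}$$
Let $u_i=X^{1/2}e_i$ and $\psi_j=\sum_iu_i^{\otimes j}$. For $j=3,4$, we have $\|\psi_j\|^2=\sum_{a,b}X_{ab}^j=O(n^2)$.

**Step 1: the scale measure of $\psi_3$ concentrates at zero.** The vectors $u_i\otimes u_i$ have Gram matrix $K$. So the matrix with these columns equals $VK^{1/2}$ for an isometry $V$. With rows indexed by the first two factors,
$$\psi_4=VKV^{\mathsf T},\qquad(V\otimes I\otimes I)\psi_3=VX^{1/2}K^{1/2}V^{\mathsf T}.$$
The distance between these tensors is $\|(K^{1/2}-X^{1/2})K^{1/2}\|_F$. Use an eigenbasis of $X$ on the left and one of $K$ on the right. The inequality $|\sqrt a-\sqrt b|\sqrt a\le|a-b|$ then bounds the distance by $\|K-X\|_F=o(n)$.

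By Lemma 4.1, the measures $\omega_{\psi_3}$ and $\omega_{\psi_4}$ have the same integrals of $\tanh$ and of $\tanh^2$, up to $o(n^2)$. Exchanging the first two factors of $\psi_3$ shows that $\omega_{\psi_3}$ is symmetric about zero. Hence $\int\tanh\,d\omega_{\psi_4}=o(n^2)$.

Lemma 4.2 applies to $\psi_4$, because its operator $R_2^2=X^{1/2}(X\circ X\circ X)X^{1/2}$ is positive definite. We conclude that
$$\int\tanh^2d\omega_{\psi_3}=o(n^2).\tag{6}$$

**Step 2: $X$ has nearly bounded rank.** Fix $\gamma>0$. Let $R$ be the common value of $R_1$ and $R_2$ for $\psi_3$. Let $P$ and $Q$ be its spectral projections onto $[2\gamma n,\infty)$ and $[0,\gamma n)$. By (6),
$$\|(P\otimes Q\otimes I)\psi_3\|=o(n).$$

For a vector $v$, let $Z(v)=\sum_i\langle u_i,v\rangle u_iu_i^{\mathsf T}$. This is the contraction of $\psi_3$ with $v$, so $\|Z(v)\|_F=\|Rv\|$. The mean $\bar u=\frac1n\sum_iu_i$ has norm at most $1+o(1)$. Splitting it as $P\bar u+(I-P)\bar u$ gives
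$$\|QZ(\bar u)\|_F\le2\gamma n+o(n).$$

On the other hand, put $g=X\mathbf 1/n-q\mathbf 1$. Near-regularity of $M$ and $\|E\|_F=o(n)$ give $\|g\|^2=o(n)$. We have $\langle u_i,\bar u\rangle=q+g_i$ and $\sum_iu_iu_i^{\mathsf T}=X$. Therefore
$$\|Z(\bar u)-qX\|_F^2=g^{\mathsf T}Kg\le\|K\|_F\|g\|^2=o(n^2).$$
It follows that $\|QX\|_F\le2\gamma n/q+o(n)$.

The rank of $I-Q$ is at most $\|\psi_3\|^2/(\gamma n)^2$, which is bounded by an integer $d=d(\gamma)$. Let $X'$ be the spectral truncation of $X$ to its $d$ largest eigenvalues. It is a best approximation of rank $d$, so
$$0\preceq X'\preceq X,\qquad\|X'-M\|_F\le2\gamma n/q+o(n).\tag{7}$$

**Step 3: $M$ is nearly transitive.** Write $X'_{ij}=\langle v_i,v_j\rangle$ with $v_i\in\mathbb R^d$. The region $\|v\|^2>1.05$ is covered by finitely many half-spaces $\langle v,e\rangle\ge1.01$ with $\|e\|=1$. If $U$ indexes the $v_i$ in one of them, then
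$$1.01^2|U|^2\le\mathbf 1_U^{\mathsf T}X\mathbf 1_U\le|U|^2+\|E\|_F|U|.$$
Thus $|U|=o(n)$, and all but $o(n)$ indices have $\|v_i\|^2\le1.05$.

Take three such indices with $X'_{ij},X'_{il}\ge0.95$. Then $\|v_j+v_l\|^2\ge1.9^2/1.05$, which gives $X'_{jl}>0.6$. So every triple of these indices with $M_{ij}=M_{il}=1$ and $M_{jl}=0$ contains a pair on which $X'$ and $M$ differ by more than $0.05$.

By (7), the graph with adjacency matrix $M-I$ has $O(\gamma^2n^3/q^2)+o(n^3)$ induced three-vertex paths. Since $\gamma$ was arbitrary, it has $o(n^3)$ of them.

The induced removal lemma (Alon et al., 2000) states that a graph with $o(n^h)$ induced copies of a fixed $h$-vertex graph can be made free of them by $o(n^2)$ edge changes. A graph with no induced three-vertex path is a disjoint union of cliques. ∎
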